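# The Breakdown Point of Pairwise Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise fusion fits $T$ regressions together by penalizing the difference between every two coefficient vectors. Suppose most tasks share one vector, the others have arbitrary responses, and each task has $n<p$ observations on $p$ predictors. We ask how large the second group can be. When the designs are drawn from one distribution, the worst-case answer is the fraction $1-1/\sqrt2$: shared pairs must outnumber all other pairs. Below this fraction, given enough tasks, the shared vector is recovered exactly without noise and stably with noise. This holds for every identifiable design distribution and every norm in the penalty, even when $n=1$. Above it, the method can fail with independent sign predictors and a deviation in a single coefficient. For Gaussian designs with $\log(pT)\ll n\ll p$, the threshold of the $\ell_1$ penalty rises to $1/2$. Exact equality of the fitted vectors then has its own threshold, of order $\{\log(ep/n)/\log(pT)\}^{1/2}$.

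## 1. INTRODUCTION

Fusion penalties are most useful when tasks are too small to be fitted alone. Such tasks are also the most exposed to one another. If a design has full column rank, the task's own data limit how far a norm penalty can move its estimate. If the design has a null space, the estimate can be pulled arbitrarily far along it at no cost in fit.

Li and Li (2026) show that pairwise fusion pools a set of identical tasks without being told which they are. Their theorem allows $q$ outside tasks, which deviate on $s_\Delta$ predictors in total, provided that
$$T\gtrsim q\sqrt{s_\Delta},\qquad n\gtrsim(1+s_\Delta q)\log(epT),\qquad nT\gtrsim p(1+q\sqrt{s_\Delta}).\tag{1.1}$$
For $n\ll p$, these conditions exclude dense deviations and force $q/T\lesssim n/p$. We ask how many outside tasks the estimator actually tolerates when their responses are unrestricted.

Our main result answers this by counting pairs. If the designs are independent and identically distributed and $T$ is large, the shared tasks are protected whenever
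$$\Bigl(1-\frac qT\Bigr)^2>\frac12,\qquad\text{that is,}\qquad \frac qT<1-\frac1{\sqrt2}\approx0.293.$$
The constant cannot be improved for any norm. In one noiseless example, 70% of the tasks share a vector and the other 30% change one of its entries. Pairwise fusion then has unbounded error on the majority.

We also treat Gaussian designs, where the $\ell_1$ penalty avoids this failure if $p/n$ is large. It tolerates every fraction below $1/2$ with a total sample size of order $p$. Making the fitted vectors exactly equal can be harder than making them accurate. We determine the order of the tolerable fraction for exact pooling, and it decreases as $n$ grows toward $p$.

**Pairwise penalties.** These penalties appear in Tang and Song (2016) and, with the Euclidean norm, in Hallac et al. (2015). Besides Li and Li (2026), the closest work is Hand and Joshi (2016). They study the noiseless Euclidean version with $n=1$ and recover all classes of a mixture. Their rows must lie near a class-dependent direction and satisfy an exact balance condition, and they leave noise and corruption open.

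**Outlier tasks.** Duan and Wang (2023) shrink toward a common center and require each task's Gram matrix to be well conditioned. Kim (2026) allows singular designs, with an outlier fraction of order at most the inverse of a balancedness constant. That constant is at least $p/n$ when the pooled design has full rank. Tian et al. (2026) show that many penalties have suboptimal contamination error and give a filtering method. Least absolute deviations also tolerates a constant fraction of corrupted responses (Dwork et al., 2007). Our thresholds describe pairwise fusion itself and are not minimax statements.

**Breakdown points.** We use a response-only version of the notion of Donoho and Huber (1983). Sun et al. (2019) obtain $1/2$ for convex clustering of fully observed vectors with Huber loss. The number $1-1/\sqrt2$ is familiar from medians over pairs, such as the Hodges–Lehmann estimator (Hodges, 1967). That argument does not apply here, since a pair of small tasks does not determine a coefficient vector.

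Section 2 fixes the model. Sections 3 and 4 treat general and Gaussian designs, and all proofs are in the appendices.

## 2. MODEL AND METHODS

### 2.1 Shared and Outside Tasks

Task $t\le T$ has design $X_t\in\mathbb R^{n\times p}$ and response $y_t\in\mathbb R^n$. An unknown set $\mathcal C$ of $m=T-q$ tasks is fixed before sampling, and
$$y_t=X_t\beta_0^*+e_t,\qquad t\in\mathcal C.$$
The responses on $\mathcal O=\mathcal C^c$ are arbitrary. Unless stated otherwise, they may depend on all the other data.

**Assumption 2.1 (Common design).** The matrices $X_1,\dots,X_T$ are independent and identically distributed, and $\Pr(X_1b\ne0)>0$ for every $b\neq0$.

The second requirement only makes $\beta_0^*$ identifiable. No moments are assumed, and rows within a task may be dependent.

### 2.2 The Estimator

Fix a norm $\|\cdot\|$ on $\mathbb R^p$. For $B=[\beta_1,\dots,\beta_T]$ and a set $I$ of tasks, let
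$$\mathcal J_I(B)=\sum_{t<u,\ t,u\in I}\|\beta_t-\beta_u\|,$$
and write $\mathcal J$ when $I$ contains all tasks. Pairwise fusion is
$$\widehat B\in\arg\min_B\Bigl\{\frac1{2T}\sum_t\frac{\|y_t-X_t\beta_t\|_2^2}{n}+\lambda\mathcal J(B)\Bigr\}.\tag{2.1}$$
The $\ell_1$ norm gives the estimator of Li and Li (2026). At $\lambda=0$, a *minimizer* means a least-squares fit with the smallest $\mathcal J$. For every $\lambda\geq0$, therefore, $\widehat B$ minimizes $\mathcal J$ among matrices with the same fitted values.

Put $\tau=\lambda T^2$. The optimality conditions provide subgradients $s_{tu}=-s_{ut}$ of the norm at $\widehat\beta_t-\widehat\beta_u$ such that
$$\frac{X_t^\top(y_t-X_t\widehat\beta_t)}n=\tau v_t,\qquad v_t:=\frac1T\sum_{u\ne t}s_{tu}\in\operatorname{row}(X_t).\tag{2.2}$$
Each $v_t$ has dual norm at most one.

## 3. THE BREAKDOWN POINT FOR GENERAL DESIGNS

We measure the part of a vector $b$ that task $t$ can see by
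$$d_t(b)=\min\{\|z\|:X_tz=X_tb\},\qquad D(b)=\mathbb E\,d_t(b).$$
Each $d_t$ is a seminorm bounded by $\|\cdot\|$, and $D$ is a norm under Assumption 2.1. Let $\kappa$ be the smallest number such that
$$\mathbb E\exp\{d_t(b)/(\kappa D(b))\}\le2\qquad\text{for all }b\ne0.$$
It is always finite, and it affects only the number of tasks required.

### 3.1 Recovery Below the Threshold

**Theorem 3.1 (Protection of the shared tasks).** Fix $0<\varepsilon<1-1/\sqrt2$. There is a constant $C$, depending only on $\varepsilon$, with the following property. Suppose Assumption 2.1 holds, $\delta\in(0,1)$, and
$$q\le\varepsilon T,\qquad T\ge C\kappa^2\{p+\log(2/\delta)\}.$$
With probability at least $1-\delta$ over the designs, for all responses and all $\lambda\ge0$, every minimizer satisfies
$$\sum_{t\in\mathcal C}D(\widehat\beta_t-\beta_0^*)\le C\sum_{t\in\mathcal C}d_t(\widehat\beta_t-\beta_0^*).\tag{3.1}$$
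Consequently, for a finite $\Lambda$ that depends on neither the responses nor $\lambda$,
$$\max_{t\in\mathcal C}\|\widehat\beta_t-\beta_0^*\|\le\Lambda\Bigl(\lambda+\max_{t\in\mathcal C}\|e_t\|_2\Bigr).\tag{3.2}$$
In particular, if the shared tasks are noiseless and $\lambda=0$, then $\widehat\beta_t=\beta_0^*$ for all $t\in\mathcal C$.

**Remark 3.1 (Why pairs are counted).** The right side of (3.1) depends only on in-sample errors, so the outside tasks cannot hide a large error in the null spaces. To move their mean by $\theta$ within these null spaces, the shared tasks must separate, which costs $\mathcal J_{\mathcal C}$. The outside tasks have the same design distribution, so they can undo the move by imitating this separation. Up to sampling error, imitation costs at most $(2mq+q^2)\mathcal J_{\mathcal C}/m^2$. This is the cheaper option when $m^2>2mq+q^2$.

### 3.2 Matching Counterexample

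**Theorem 3.2 (Breakdown).** Let $n=1$, $p\ge2$, and $q/T\to\varepsilon\in(1-1/\sqrt2,\,1/2)$ as $T\to\infty$. For every norm there are a design distribution satisfying Assumption 2.1 and a vector $b$ with the following property. Suppose there is no noise and every outside task has coefficient $\beta_0^*+Mb$. With probability tending to one, for every $\lambda\ge0$ and every choice of minimizers,
$$\liminf_{M\to\infty}\frac1M\max_{t\in\mathcal C}\|\widehat\beta_t-\beta_0^*\|>0.$$
For the $\ell_1$ norm, one can take $b=(4,0,\dots,0)^\top$ and rows $(\xi_1,2\xi_2,\xi_3,\dots,\xi_p)$, where the $\xi_j$ are independent uniform signs.

**Remark 3.2 (A design with an exact threshold).** For the sign design, $d_t(b)=|X_tb|/2$, so Khintchine's inequality bounds $\kappa$ by a universal constant. Its threshold is therefore exactly $1-1/\sqrt2$, and $T\gtrsim p$ single observations suffice below it. The counterexample has $s_\Delta=1$, so sparsity of the deviations does not prevent breakdown.

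## 4. GAUSSIAN DESIGNS

**Assumption 4.1 (Gaussian model).** The penalty uses the $\ell_1$ norm. All design rows are independent $N(0,\Sigma)$, where $c_0I\preceq\Sigma\preceq C_0I$ for fixed $0<c_0\le C_0$. The errors $e_t$, $t\in\mathcal C$, are independent $N(0,\sigma^2I_n)$ and independent of the designs.

Write
$$L=\log(pT),\qquad \ell=\log(ep/n),\qquad k=n/\ell,\qquad b_0=p^{-1/2}\mathbf 1_p.$$
Fix $\varepsilon_0<1/2$. In this section $C$ is a sufficiently large constant and $c$ a sufficiently small one. They, and the constants in $\lesssim$, depend only on $(\varepsilon_0,c_0,C_0)$. We use the conditions
$$CL\le n\le p/C,\qquad \max\Bigl\{\frac qT,\frac{Cp}{nT}\Bigr\}\le\varepsilon\le\varepsilon_0,\tag{4.1}$$
and the tuning
$$\tau=\lambda T^2\ge C\sigma\sqrt{L/n}.\tag{4.2}$$

### 4.1 Estimation up to One Half

**Theorem 4.1 (Gaussian breakdown point).** Under Assumption 4.1, each statement holds with probability at least $1-(pT)^{-2}$.

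(i) Suppose (4.1) and (4.2) hold. For all outside responses, every minimizer satisfies
$$\frac1m\sum_{t\in\mathcal C}\|\widehat\beta_t-\beta_0^*\|_2^2\lesssim\frac{\sigma^2p}{nT}+\varepsilon^2\tau^2k.\tag{4.3}$$

(ii) Suppose instead that (4.1) holds with $m\geq1$ in place of $q$. Let $\sigma=\lambda=0$ and $y_u=X_u(\beta_0^*+b_0)$ on $\mathcal O$. Then no minimizer equals $\beta_0^*$ on all of $\mathcal C$.

**Remark 4.1 (Effective sparsity).** With equality in (4.2), the second term of (4.3) has order $\sigma^2\varepsilon^2kL/n$. The corresponding term of Li and Li (2026) is $\sigma^2(q/T)^2s_\Delta L/n$. Arbitrary outside responses thus enter our bound as deviations on $k=n/\log(ep/n)$ predictors would enter theirs. When (1.1) holds, their bound is smaller for very sparse deviations, and it allows unequal covariances and sample sizes.

### 4.2 The Threshold for Exact Pooling

**Theorem 4.2 (Exact pooling).** Suppose Assumption 4.1 and (4.1) hold, $\sigma>0$, and the outside data are independent of the shared data.

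(i) Suppose (4.2) holds and $\varepsilon\le c\sqrt{\ell/L}$. With probability at least $1-(pT)^{-2}$, every minimizer is constant on $\mathcal C$, and its common value satisfies (4.3).

(ii) Suppose $q/T\ge C\sqrt{\ell/L}$, and fix any $\lambda>0$. Let all outside tasks have coefficient $\beta_0^*+Mb_0$ and independent $N(0,\sigma^2)$ errors. For each sufficiently large $M$, with probability at least $1-(pT)^{-2}$, no minimizer is constant on $\mathcal C$.

**Remark 4.2 (Larger tasks pull harder).** For fixed $a>0$, if $n\le p^{1-a}$ and $T$ is polynomial in $p$, exact pooling tolerates a constant fraction of tasks with dense deviations. If $p/n$ is a large constant, the fraction is only of order $L^{-1/2}$. The reason is that an outside task exerts a force of Euclidean size up to $\tau\sqrt k$, which grows with $n$. Between the thresholds of Theorems 4.2 and 4.1, the fitted vectors obey (4.3) but need not coincide.

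## 5. DISCUSSION

Without a distributional model, pairwise fusion needs a majority of pairs to protect the shared tasks. With Gaussian designs and small tasks, a majority of tasks is enough. Exact pooling can require a vanishing outside fraction. None of the three guarantees restricts the size or support of the deviations.

The results use a common design distribution and a set $\mathcal C$ chosen independently of the designs, and they do not cover corrupted predictors. Our constant in (4.1) grows as $\varepsilon_0$ approaches $1/2$. For Gaussian designs with a general ratio $n/p<1$, Theorem 3.1 gives the lower bound $1-1/\sqrt2$, but we have not determined the exact threshold.

## A. PROOFS FOR GENERAL DESIGNS

In all appendices we translate the coefficients so that $\beta_0^*=0$. We put $N=\lfloor\varepsilon T\rfloor$ and enlarge $\mathcal O$ to a set $\mathcal O'$ of size $N$ by drawing extra independent designs. These are used only in the proofs of the upper bounds. Standard facts on nets, Bernstein's inequality and Gaussian concentration are in Vershynin (2018).

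### A.1 Two Ingredients

**Changing the penalty.** Let $\bar\beta$ be the mean of the vectors indexed by $I$. The triangle inequality gives three facts.

- **(F1)** $\sum_{t\in I}\|\beta_t-\bar\beta\|\le2\mathcal J_I(B)/|I|$.
- **(F2)** Replacing every vector in $I$ by $\bar\beta$ lowers $\mathcal J$ by at least $\mathcal J_I(B)$.
- **(F3)** Adding $z$ to one vector changes $\mathcal J$ by at most $T\|z\|$.

**Comparing the two groups.** In the setting of Theorem 3.1, let $\omega=(N-1)/m\le1/2$. For a set $I$ of at least two tasks, define
$$V_I(\theta)=\min\Bigl\{\frac1{|I|}\sum_{t\in I}\|z_t\|+\frac{\omega\,\mathcal J_I(z)}{|I|(|I|-1)}\ :\ X_tz_t=X_t\theta\ \text{ for }t\in I\Bigr\}.\tag{A.1}$$

**Lemma A.1.** Fix $\eta\in(0,1)$ and let the constant in Theorem 3.1 be large in terms of $(\varepsilon,\eta)$. With probability at least $1-\delta$, for all $\theta$,
$$V_{\mathcal O'}(\theta)\le(1+\eta)V_{\mathcal C}(\theta),\qquad D(\theta)\le2V_{\mathcal C}(\theta).$$

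The lemma is proved in Section A.4.

### A.2 Proof of Theorem 3.1

Put $\alpha=(1-\varepsilon)^{-2}-1<1$. Choose $\eta$ with $(1+\eta)\alpha<1$ and work on the event of Lemma A.1. Let $\theta$ be the mean of $\widehat\beta_t$ over $\mathcal C$, and write
$$J=\mathcal J_{\mathcal C}(\widehat B),\qquad E=\sum_{t\in\mathcal C}d_t(\widehat\beta_t).$$
For $t\in\mathcal C$, choose $\widetilde\beta_t$ with $X_t\widetilde\beta_t=X_t\widehat\beta_t$ and $\|\widetilde\beta_t\|=d_t(\widehat\beta_t)$.

**Step 1: Build a competitor with the same fitted values.** Replace the shared vectors by $\theta$, which saves at least $J$ by (F2). Subtract $\theta$ from all $T$ vectors, which leaves $\mathcal J$ unchanged. Next add $z_u$ to each outside vector, where $z$ attains $V_{\mathcal O'}(\theta)$. This restores the outside fitted values and costs at most
$$m\sum_{u\in\mathcal O}\|z_u\|+\mathcal J_{\mathcal O}(z)\le mNV_{\mathcal O'}(\theta).$$
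Finally, move each shared vector from $0$ to $\widetilde\beta_t$, at total cost at most $TE$. All fitted values now agree with those of $\widehat B$. Minimality and Lemma A.1 give
$$J\le(1+\eta)mNV_{\mathcal C}(\theta)+TE.\tag{A.2}$$

**Step 2: Use the shared vectors as a feasible point.** The vectors $\theta-\widehat\beta_t+\widetilde\beta_t$ are feasible for $V_{\mathcal C}(\theta)$. By (F1),
$$V_{\mathcal C}(\theta)\le\Bigl\{\frac2{m^2}+\frac\omega{m(m-1)}\Bigr\}J+\frac{3E}{2m}.\tag{A.3}$$
Multiplied by $mN$, the coefficient of $J$ becomes
$$\frac{2N}m+\frac{N(N-1)}{m(m-1)}\le\Bigl(1+\frac Nm\Bigr)^2-1\le\alpha.$$
Thus (A.2) implies $\{1-(1+\eta)\alpha\}J\le2TE$.

**Step 3: Bound the error.** By (F1), Lemma A.1 and (A.3),
$$\sum_{t\in\mathcal C}D(\widehat\beta_t)\le mD(\theta)+\frac{2J}m\le2mV_{\mathcal C}(\theta)+\frac{2J}m\le CE.$$
This is (3.1). The seminorm $d_t$ vanishes on $\ker X_t$, so $d_t(b)\le\Lambda_t\|X_t^\top X_tb\|_2$ for a finite $\Lambda_t$ determined by $X_t$. By (2.2), $X_t^\top X_t\widehat\beta_t=X_t^\top e_t-n\tau v_t$. Since $v_t$ is bounded and $D$ is a norm, (3.2) follows. ∎

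### A.3 Proof of Theorem 3.2

**Step 1: Choose the design.** We construct vectors $\theta,w$ with $\|w\|=1$ and independent uniform signs $\chi_t$ such that
$$X_t(\theta+\chi_tw)=0.\tag{A.4}$$
We then set $b=2\theta$. For the sign design, take $\theta=(2,0,\dots,0)^\top$, $w=(0,1,0,\dots,0)^\top$ and $\chi=-\xi_1\xi_2$.

For a general norm, choose a unit vector $w$, a functional $\phi$ of dual norm one with $\phi(w)=1$, and a nonzero $\theta\in\ker\phi$. The functionals vanishing at $w$ have a basis whose elements all satisfy $\psi(\theta)=1$. By scaling $\theta$ up, we can make their dual norms at most any given $\eta\in(0,1)$. Let the row be $\psi-\chi\phi$, where $\psi$ is uniform on this basis and independent of $\chi$. Both (A.4) and Assumption 2.1 hold.

**Step 2: Exhibit a wrong interpolant.** Let $M=1$. Give shared task $t$ the vector $\theta+\chi_tw$ and outside task $u$ the vector $\theta-\chi_uw$. By (A.4), these fit the data exactly. They take only two values, at distance $2$, so their penalty is at most $T^2/2$.

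**Step 3: Show that correct interpolants cost more.** Suppose $B$ fits the data and vanishes on $\mathcal C$. Let $q_\pm$ count the outside tasks with $\chi_u=\pm1$.

For the sign design, put $a_u=-\chi_u\beta_{u,2}$. The equation $X_u\beta_u=X_ub$ forces $\sum_{j\ne2}|\beta_{u,j}|\ge2|2-a_u|$. Hence $\|\beta_u\|_1\ge2+|2-a_u|$. Two outside vectors with opposite $\chi$ are at distance at least $a_u+a_{u'}\ge4-|2-a_u|-|2-a_{u'}|$. Since $m\ge q$,
$$\mathcal J(B)\ge2mq+4q_+q_-+(m-q)\sum_{u\in\mathcal O}|2-a_u|\ge2mq+4q_+q_-.$$

For a general norm, the same equation gives $-\chi_u\phi(\beta_u)\ge2-\eta\|\beta_u\|$. Hence $\|\beta_u\|\ge2/(1+\eta)$, and vectors with opposite $\chi$ are at distance at least $4-\eta\|\beta_u\|-\eta\|\beta_{u'}\|$. Therefore
$$\mathcal J(B)\ge\frac{2q(m-\eta q)}{1+\eta}+4q_+q_-.$$

Now $(2mq+4q_+q_-)/T^2$ converges in probability to $1-(1-\varepsilon)^2>1/2$. Take $\eta$ small. In both cases, with probability tending to one, every interpolant that vanishes on $\mathcal C$ has $\mathcal J(B)>T^2/2$.

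**Step 4: Allow any tuning.** Compare $\widehat B$ with $M$ times the matrix of Step 2. This shows that $\mathcal J(\widehat B/M)\le T^2/2$, and that $\widehat B/M$ has loss at most $\lambda T^2/(2M)$ on the data for $M=1$. Suppose its shared columns tend to zero along a sequence $M\to\infty$. The penalty bound keeps the other columns bounded. Any limit point is an interpolant that vanishes on $\mathcal C$ and has penalty at most $T^2/2$, contradicting Step 3. ∎

### A.4 Proof of Lemma A.1

Each $V_I$ is a seminorm lying between $|I|^{-1}\sum_Id_t$ and $3/2$ times this average. Thus $D\le\mathbb EV_I\le3D/2$.

**Means.** We use a subsampling argument familiar from stochastic programming (Mak et al., 1999). Restrict a minimizer for $V_{\mathcal C}(\theta)$ to an $N$-subset $I\subseteq\mathcal C$. The restriction is feasible for $V_I(\theta)$, and the average of its objective over all such $I$ is exactly $V_{\mathcal C}(\theta)$. Every $V_I$ has the law of $V_{\mathcal O'}$, so
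$$\mathbb EV_{\mathcal O'}(\theta)\le\mathbb EV_{\mathcal C}(\theta).\tag{A.5}$$

**Concentration.** Fix $I\in\{\mathcal C,\mathcal O'\}$ and $\theta$ with $D(\theta)=1$. Replace one design $X_t$ by $X_t'$, and replace the optimal $z_t$ by a feasible $z_t'$ of least norm $d'_t(\theta)$. The objective in (A.1) increases by at most
$$\frac{\|z_t'\|-\|z_t\|+\omega(\|z_t'\|+\|z_t\|)}{|I|}\le\frac{3d_t'(\theta)}{2|I|}.$$
The same bound holds with the two designs exchanged. The Doob martingale differences of $V_I(\theta)$ are therefore bounded in absolute value by $3\{d_t(\theta)+1\}/(2|I|)$. They are conditionally sub-exponential with norm at most $3\kappa/|I|$. Bernstein's inequality gives, for $a\le1$ and a universal $c>0$,
$$\Pr\{|V_I(\theta)-\mathbb EV_I(\theta)|>a\}\le2\exp(-ca^2|I|/\kappa^2).$$

Take $a=\eta/21$ and apply this on an $a$-net of the unit sphere of $D$, which needs at most $(3/a)^p$ points. With probability at least $1-\delta$, all these deviations are at most $a$ for both sets $I$. The seminorm $V_I$ is then at most $(3/2+a)/(1-a)\le4$ on the sphere. Approximation by net points gives $|V_I-\mathbb EV_I|\le7aD=\eta D/3$ everywhere. Hence $V_{\mathcal C}\ge2D/3$, and (A.5) gives $V_{\mathcal O'}\le V_{\mathcal C}+2\eta D/3\le(1+\eta)V_{\mathcal C}$. ∎

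## B. PROOF OF THE GAUSSIAN BREAKDOWN RESULT

The wrong interpolant in Section A.3 splits a predictor into two large groups. We show that a Gaussian design permits only $o(n)$ such predictors as $p/n\to\infty$. On a subspace of this dimension, most of the seminorms $d_t$ nearly equal $D$, so splitting brings almost no gain.

From now on, $K$ denotes constants depending only on $(c_0,C_0)$. We first choose a small $\eta$ in terms of $(\varepsilon_0,c_0,C_0)$, and then choose $C$ large in terms of $\eta$.

### B.1 Design and Noise Bounds

**Lemma B.1 (One task).** Suppose $CL\le n\le p/C$. Then $D(b)\le K\sqrt k\|b\|_2$ for all $b$, and $D(b_0)\ge\sqrt k/K$. There is also $c_\eta>0$ such that, for every fixed subspace $E$ of dimension at most $c_\eta n$, the following hold with probability at least $1-e^{-c_\eta n}$.

(a) For all $\alpha\in\mathbb R^n$ and $b\in\mathbb R^p$,
$$\|\alpha\|_2\le K\ell^{-1/2}\|X_t^\top\alpha\|_\infty,\qquad d_t(b)\le K\sqrt{k/n}\,\|X_tb\|_2.$$

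(b) For all $a\in E$ and $z\in\mathbb R^p$,
$$\|a+z\|_2\le K\bigl\{\|X_t(a+z)\|_2/\sqrt n+\|z\|_1/\sqrt k\bigr\}.$$

(c) $(1-\eta)D\le d_t\le(1+\eta)D$ on $E$.

Call a task *regular for $E$* if (b) and (c) hold. Fix an $\eta$-net $\mathcal N$ of the Euclidean unit sphere with at most $(3/\eta)^p$ points. Write $\mathbb R^S$ for the vectors supported on $S$.

**Lemma B.2 (All tasks).** Under (4.1), the following hold jointly with probability at least $1-(pT)^{-3}$.

(i) Every task satisfies (a) and is regular for $\operatorname{span}(b_0)$.

(ii) For $I\in\{\mathcal C,\mathcal O'\}$, the eigenvalues of $(n|I|)^{-1}\sum_IX_t^\top X_t$ lie in $[1/K,K]$.

(iii) For every set $S$ of predictors, the column submatrices satisfy $\sum_{t\le T}\|X_{t,S}\|_{\rm op}^2\le KT(|S|+n)$.

(iv) For all $\nu\in\mathcal N$, $|S|\le c_\eta n-1$ and $I\in\{\mathcal C,\mathcal O'\}$, all but at most $\eta^2|I|$ tasks of $I$ are regular for $\operatorname{span}(\nu)+\mathbb R^S$.

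(v) For $t\in\mathcal C$, put $w_t=X_t^\top e_t/n$, with mean $\bar w$. Then
$$\|e_t\|_2\le2\sigma\sqrt n,\qquad\|w_t\|_\infty\le K\sigma\sqrt{L/n},\qquad\|\bar w\|_2\le K\sigma\sqrt{p/(nT)}.$$

Parts (i) and (ii) and Cauchy–Schwarz give, for $I'\subseteq I\in\{\mathcal C,\mathcal O'\}$ and all $b$,
$$\sum_{t\in I'}d_t(b)\le K\sqrt{k|I'||I|}\,\|b\|_2.\tag{B.1}$$

### B.2 Proof of Theorem 4.1

Work on the event of Lemma B.2, which does not involve the outside responses.

**Step 1: Few predictors are split.** Let $S$ contain the predictors $j$ for which some level set $A=\{t:\widehat\beta_{t,j}>x\}$ has $\eta T<|A|<(1-\eta)T$. Summing $v_{t,j}$ from (2.2) over $A$ cancels the internal pairs, so
$$\sum_{t\in A}v_{t,j}=\frac{|A|(T-|A|)}T\ge\frac{\eta T}2.$$
Hence $\sum_tv_{t,j}^2\ge\eta^2T/4$ for $j\in S$. Write $v_t=X_t^\top\alpha_t$. Since $\|v_t\|_\infty\le1$, part (a) gives $\|\alpha_t\|_2^2\le K/\ell$. By (iii),
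$$\frac{\eta^2T|S|}4\le\sum_t\|X_{t,S}^\top\alpha_t\|_2^2\le\frac{KT(|S|+n)}\ell.$$
As $\ell\ge\log C$, a large $C$ forces $|S|\le c_\eta n-1$.

For each $j\notin S$, some value $\mu_j$ has at most $\eta T$ fitted coefficients above it and at most $\eta T$ below it. Set $\mu_j=0$ on $S$. For $t\in\mathcal C$, write
$$\widehat\beta_t=a_t+z_t,$$
where $a_t$ agrees with $\widehat\beta_t$ on $S$ and with $\mu$ off $S$. Choose $\nu\in\mathcal N$ so that $\mu'=\|\mu\|_2\nu$ satisfies $\|\mu-\mu'\|_2\le\eta\|\mu\|_2$. Let $\mathcal G\subseteq\mathcal C$ consist of the tasks regular for $\operatorname{span}(\nu)+\mathbb R^S$. This subspace contains every $a_t-\mu+\mu'$, and $|\mathcal G|\ge(1-\eta^2)m$.

Let $\theta$ be the mean of $a_t$ over $\mathcal G$, so that $\|\mu\|_2\le\|\theta\|_2$. Define
$$P^2=\frac1{mn}\sum_{\mathcal C}\|X_t\widehat\beta_t\|_2^2,\qquad Z=\frac1m\sum_{\mathcal C}\|z_t\|_1,\qquad W=\frac1m\sum_{\mathcal C}\|\widehat\beta_t-\theta\|_1.$$
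The vectors $z_t$ and $a_t-\theta$ have disjoint supports, so $\sum_{\mathcal C}\|a_t-\theta\|_1=m(W-Z)$.

**Step 2: Bound the center.** For every $j$, $|\theta_j|$ is at most twice the mean of $|\widehat\beta_{t,j}|$ over $\mathcal G$. On $S$ this follows from the definition of $\theta$. Off $S$ it holds because at least half of $\mathcal G$ has coefficient $\mu_j$. Thus $\|\theta\|_2\le2|\mathcal G|^{-1}\sum_{\mathcal G}\|\widehat\beta_t\|_2$.

Apply (b) to $(a_t-\mu+\mu')+z_t$ and average over $\mathcal G$. By (ii), the terms involving $\mu-\mu'$ contribute at most $K\eta\|\theta\|_2$, which can be absorbed. Therefore
$$\|\theta\|_2\le K(P+Z/\sqrt k).\tag{B.2}$$
Next, convexity and (c) give
$$(1-\eta)|\mathcal G|\,D(\theta-\mu+\mu')\le\sum_{\mathcal G}d_t(a_t-\mu+\mu')\le\sum_{\mathcal C}\{\|z_t\|_1+d_t(\widehat\beta_t)+d_t(\mu-\mu')\}.$$
Using (a), (B.1) and $D\le K\sqrt k\|\cdot\|_2$, we obtain
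$$D(\theta)\le Z+K\sqrt kP+K\eta\sqrt k\|\theta\|_2.\tag{B.3}$$

For the outside tasks, approximate $\theta$ by a multiple $\theta'$ of a net point in the same way. Use (c) on the tasks of $\mathcal O'$ that are regular for the span of that point. Use (B.1) on the at most $\eta^2N$ remaining tasks, and also on $\theta-\theta'$. Together with (B.2) and (B.3), this gives
$$\sum_{u\in\mathcal O}d_u(\theta)\le N\{D(\theta)+K\eta\sqrt k\|\theta\|_2\}\le N\{(1+K\eta)Z+K\sqrt kP\}.\tag{B.4}$$

**Step 3: Move the shared tasks to the truth.** We change $\widehat B$ in three stages.

First replace each shared $\widehat\beta_t$ by $a_t$. For one predictor, the penalty is the integral over levels of the number of pairs separated by the level (see Bach, 2011). Take $j\notin S$ and a level above $\mu_j$ that is exceeded by $i$ shared and $i'$ outside tasks. Since $i+i'\le\eta T$, the number of separated pairs drops by $i(T-i-2i')\ge(1-2\eta)Ti$. Levels below $\mu_j$ are symmetric. This stage saves at least $(1-2\eta)TmZ$.

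Second, replace $a_t$ by $\theta$ on $\mathcal G$. By (F1) and (F2), this saves at least $\frac12|\mathcal G|\sum_{\mathcal G}\|a_t-\theta\|_1$. Then do the same on $\mathcal C\setminus\mathcal G$. Counting pairs with $\mathcal G$ and with $\mathcal O$ shows a further saving of at least $(|\mathcal G|-q)\sum_{\mathcal C\setminus\mathcal G}\|a_t-\theta\|_1$. This stage saves at least $\frac12(|\mathcal G|-q)m(W-Z)$.

Third, subtract $\theta$ from all vectors and restore the outside fitted values. By (F3), this costs at most $T\sum_{\mathcal O}d_u(\theta)$.

The resulting matrix $B'$ vanishes on $\mathcal C$ and has the same outside loss as $\widehat B$. Put $\gamma=(1-2\varepsilon_0)/4$, so that $m-N\ge4\gamma T$. For small $\eta$, (B.4) yields
$$\mathcal J(\widehat B)-\mathcal J(B')\ge\gamma TmW-K\varepsilon T^2\sqrt kP.\tag{B.5}$$

**Step 4: Use optimality.** If $\tau=0$, then $\sigma=0$, $P=0$ and $\mathcal J(\widehat B)\le\mathcal J(B')$. In that case (B.5) and (B.2) give $W=0$ and $\theta=0$, as required. If $\tau>0$, comparing the objective at $\widehat B$ and $B'$ gives
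$$\tfrac12P^2+\gamma\tau W\le\|\bar w\|_2\|\theta\|_2+\max_t\|w_t\|_\infty W+K\varepsilon\tau\sqrt kP.$$
By (v), (4.2) and $\ell\le L$, both $\max_t\|w_t\|_\infty$ and $\|\bar w\|_2/\sqrt k$ are at most $K\tau/C$. Insert (B.2) and use $Z\le W$ to get
$$P^2+\gamma\tau W\le KRP,\qquad R:=\sigma\sqrt{p/(nT)}+\varepsilon\tau\sqrt k\le\tau\sqrt k.$$
It follows that $P$, $W/\sqrt k$ and $\|\theta\|_2$ are all $\lesssim R$.

**Step 5: Pass to squared error.** Fix $t\in\mathcal C$ and put $g_t=\widehat\beta_t-\theta$. Moving $\widehat\beta_t$ to $\theta$ shortens its distance to another shared task $u$ by at least $\|g_t\|_1-2\|g_u\|_1$. It lengthens the distance to an outside task by at most $\|g_t\|_1$. Restoring the fitted values then costs at most $Td_t(g_t)$. By minimality,
$$(m-1-q)\|g_t\|_1\le2mW+Td_t(g_t).$$
Parts (a) and (b) now give $\|g_t\|_2\lesssim\|X_tg_t\|_2/\sqrt n+W/\sqrt k$. Squaring, averaging and using (ii) shows that
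$$\frac1m\sum_{\mathcal C}\|\widehat\beta_t\|_2^2\lesssim P^2+\|\theta\|_2^2+W^2/k\lesssim R^2.$$
This proves (4.3).

**Step 6: Prove the converse.** Apply the first part with the two groups exchanged. Every minimizer then equals $b_0$ on $\mathcal O$. If it also vanished on $\mathcal C$, its penalty would be $mq\sqrt p$. Starting instead with $b_0$ in every column and restoring the fitted values on $\mathcal C$ gives penalty at most $T\sum_{\mathcal C}d_t(b_0)\le KTm\sqrt k$. This is smaller, because $q\ge T/2$ and $k\le p/C$. ∎

### B.3 Proofs of the Two Lemmas

Write $\mathrm w(F)=\mathbb E\max_{v\in F}g^\top v$ for a standard Gaussian vector $g$. We use the following inequality of Gordon (1985). If $G$ is a standard Gaussian matrix, $A$ is a compact set of unit vectors and $F$ is compact, then
$$\mathbb E\min_{a\in A}\max_{v\in F}a^\top Gv\ge\mathrm w(F)-\max_{v\in F}\|v\|_2\,\mathrm w(A).\tag{B.6}$$

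*Proof of Lemma B.1.* Drop the index $t$ and write $X=G\Sigma^{1/2}$. Constants $c$ in this proof depend only on $(c_0,C_0)$.

**Part (a).** This is the $\ell_1$ quotient property (see Wojtaszczyk, 2010). Let $F$ be the image under $\Sigma^{1/2}$ of the $n$-sparse unit vectors. Gaussian comparison and a split of the coordinates into $n$ blocks give $\mathrm w(F)\ge c\sqrt{n\ell}$. By (B.6) and concentration, with probability at least $1-e^{-n/2}$, every unit $\alpha$ satisfies
$$\sqrt n\,\|X^\top\alpha\|_\infty\ge c\sqrt{n\ell}-2\sqrt{C_0n}.$$
Since $\ell$ is large, the first claim follows. The second follows from the dual formula $d(b)=\max\{\alpha^\top Xb:\|X^\top\alpha\|_\infty\le1\}$.

**Part (b).** Let $s=\lfloor c_1k\rfloor\ge1$ for a small constant $c_1$. The claim is immediate when $\|z\|_1\ge\sqrt s\|a+z\|_2$. It remains to treat the set $A$ of unit vectors $v=a+z$ with $\|z\|_1\le\sqrt s$.

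Let $z'$ be $z$ with its $s$ largest entries, indexed by $S$, removed. Then $\|z'\|_\infty\le s^{-1/2}$ and $\|z'\|_1\le\sqrt s$, so $z'$ is a convex combination of $s$-sparse unit vectors. Hence $v-z'\in E+\mathbb R^S$ has norm at most $2$, and
$$\mathrm w(A)\le3\,\mathbb E\max_{|S|=s}\|\operatorname{proj}_{E+\mathbb R^S}g\|_2\le3\sqrt{\dim E+s}+3\sqrt{2s\log(ep/s)}.$$
This is a small multiple of $\sqrt n$ when $c_1$ and $c_\eta$ are small. Applying $\Sigma^{1/2}$ and renormalizing increases the width by at most $\sqrt{C_0/c_0}$. Now apply (B.6) to $G^\top$, with $F$ the unit sphere of $\mathbb R^n$. Concentration gives $\min_A\|Xv\|_2\ge c\sqrt n$ with probability at least $1-e^{-cn}$.

**Part (c) and the bounds on $D$.** Define
$$\|b\|_{(k)}=\min\{\|b_1\|_1+\sqrt k\|b_2\|_2:b=b_1+b_2\}.$$
Fix $b$ with $\|b\|_{(k)}=1$ and an optimal decomposition. Let $\Omega$ be the set of designs that satisfy (a), satisfy (b) for $\operatorname{span}(b)$, and have $\|Xb_2\|_2\le2\sqrt{C_0n}\|b_2\|_2$. Its probability is at least $1-3e^{-cn}$.

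On $\Omega$, part (a) gives $d(b)\le\|b_1\|_1+d(b_2)\le K$. If $z$ attains $d(b)$, then $X(b-z)=0$, so (b) gives $\sqrt k\|b-z\|_2\le Kd(b)$. In particular $1=\|b\|_{(k)}\le Kd(b)$. For a second design $X'\in\Omega$, with seminorm $d'$,
$$d'(b)-d(b)\le d'(b-z)\le K\sqrt{k/n}\,\|(X'-X)(b-z)\|_2\le\frac K{\sqrt n}\|X'-X\|_F.$$
Extend $d(b)$ from $\Omega$ to a function of $X$ with the same Lipschitz constant and values in $[0,K]$. Since always $d(b)\le\|b\|_1\le\sqrt p$, the mean of the extension differs from $D(b)$ by at most $K\sqrt p\,e^{-cn}$. This is arbitrarily small when $n\ge C\log p$ with $C$ large. Hence $1/K\le D(b)\le K$, and Gaussian concentration gives
$$\Pr\{|d(b)-D(b)|>\eta D(b)/4\}\le Ke^{-c\eta^2n}.$$
A union bound over an $\eta/4$-net of the unit sphere of $(E,D)$ proves (c).

We have shown that $D$ is equivalent to $\|\cdot\|_{(k)}$. Finally, $\|b\|_{(k)}\le\sqrt k\|b\|_2$, and pairing any decomposition of $b_0$ with $\sqrt k\,b_0$ gives $\|b_0\|_{(k)}\ge\sqrt k$. ∎

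*Proof of Lemma B.2.* Part (i) is a union bound over at most $2T$ tasks. Part (ii) is the usual sample covariance bound, since $n|I|\ge nN\ge Cp/2$.

For (iii), $(\sum_t\|X_{t,S}\|_{\rm op}^2)^{1/2}$ is a $\sqrt{C_0}$-Lipschitz function of standard Gaussians with mean at most $K\sqrt{T(|S|+n)}$. It exceeds its mean by $\sqrt{C_0nT}$ with probability at most $e^{-nT/2}$, and there are $2^p$ sets $S$.

For (iv), independence of the tasks bounds the failure probability for each $I$ by
$$2^p(3/\eta)^p\,2^{|I|}\exp(-c_\eta\eta^2n|I|)\le e^{-p}.$$

For (v), bound $\|e_t\|_2$ by a chi-square tail and condition on the errors. Then $w_t$ and $\bar w$ are centered Gaussian vectors with covariances at most $4\sigma^2\Sigma/n$ and $4\sigma^2\Sigma/(mn)$. Since $p\ge n\ge CL$, the failure probabilities sum to at most $(pT)^{-3}$. ∎

## C. PROOF OF THE EXACT-POOLING RESULT

Following Li and Li (2026), we examine the fit constrained to be constant on $\mathcal C$. The additional ingredient is a two-sided bound on its residual scores, obtained from rotation invariance.

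### C.1 The Constrained Fit

Stack the shared designs and errors into $X\in\mathbb R^{mn\times p}$ and $e\in\mathbb R^{mn}$. The common vector $h$ of the constrained fit uniquely minimizes $\|e-Xh\|_2^2/(2n)+\Psi(h)$, where
$$\Psi(h)=\min_{(\beta_u)}\Bigl\{\sum_{u\in\mathcal O}\frac{\|y_u-X_u\beta_u\|_2^2}{2n}+\frac{\tau m}T\sum_{u\in\mathcal O}\|\beta_u-h\|_1+\frac\tau T\mathcal J_{\mathcal O}(B)\Bigr\}.$$
The function $\Psi$ is convex, depends only on the outside data, and is $(\tau mq/T)$-Lipschitz in $\ell_1$. Put
$$\widehat e=e-Xh,\qquad\widehat\sigma=\frac{\|\widehat e\|_2}{\sqrt{mn}},\qquad r_t=\frac{X_t^\top\widehat e_t}n,\qquad\bar r=\frac{X^\top\widehat e}{mn}.$$
Optimality gives
$$m\bar r\in\partial\Psi(h),\qquad\|\bar r\|_\infty\le\tau q/T.\tag{C.1}$$

**Lemma C.1 (Size of the scores).** In the setting of Theorem 4.2, with probability at least $1-(pT)^{-3}$,
$$\frac{\widehat\sigma}K\sqrt{\frac Ln}-16\|\bar r\|_\infty\le\max_{t\in\mathcal C}\|r_t\|_\infty\le K\widehat\sigma\sqrt{\frac Ln}+16\|\bar r\|_\infty.$$

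We also use the following deterministic criterion.

**Lemma C.2 (Li and Li, 2026, Lemma C.3).** Suppose $\lambda>0$ and $m\ge2$. If the constrained fit satisfies $\max_{t\in\mathcal C}\|r_t-\bar r\|_\infty<\tau m/(2T)$, then every minimizer of (2.1) is constant on $\mathcal C$.

### C.2 Proof of Theorem 4.2

Work on the events of Lemmas B.2 and C.1.

**Step 1: Pooling below the threshold.** Subtracting $h$ from all vectors and restoring the outside fitted values shows, by (F3) and (B.1), that
$$\Psi(0)-\Psi(h)\le\tau\sum_{u\in\mathcal O}d_u(h)\le K\tau N\sqrt k\|h\|_2.$$
Comparing $h$ with $0$ gives $\widehat\sigma^2\le4\sigma^2+K\varepsilon\tau\sqrt k\|h\|_2$. Lemma B.2 also gives $\|h\|_2\le K(\widehat\sigma+\sigma)$. Hence $\widehat\sigma\le K(\sigma+\varepsilon\tau\sqrt k)$. By Lemma C.1 and (C.1),
$$\max_{t\in\mathcal C}\|r_t-\bar r\|_\infty\le K\sigma\sqrt{L/n}+K\varepsilon\tau\sqrt{L/\ell}\le K(C^{-1}+c)\tau<\frac\tau4.$$
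Since $m\ge T/2$, Lemma C.2 applies. The bound (4.3) holds on the event of Lemma B.2. This proves (i).

**Step 2: Distant outside tasks inflate the residual.** Take the outside responses in (ii). In this step $O(1)$ denotes a quantity bounded by a finite random variable that does not depend on $M$.

Choosing $\beta_u=Mb_0$ shows that $\Psi(Mb_0)=O(1)$. For any $\beta_u$,
$$\|\beta_u\|_1\ge d_u(\beta_u)\ge Md_u(b_0)-K\sqrt{k/n}\,\|X_u(\beta_u-Mb_0)\|_2.$$
The quadratic loss absorbs the last term up to $O(1)$, and $d_u(b_0)\ge\sqrt k/K$ by Lemmas B.1 and B.2(i). Therefore
$$\Psi(0)\ge\frac{M\tau mq\sqrt k}{KT}-O(1).$$
By (C.1) and $X^\top Xh=X^\top e-mn\bar r$, we have $h=O(1)$. The same lower bound thus holds for $\Psi(h)$. The subgradient inequality $\Psi(Mb_0)\ge\Psi(h)+m\bar r^\top(Mb_0-h)$ now gives
$$-\bar r^\top b_0\ge\frac{\tau q\sqrt k}{KT}-\frac{O(1)}M.$$
For all sufficiently large deterministic $M$, the remainder is at most half the main term with probability at least $1-(pT)^{-3}$. Also $|\bar r^\top b_0|\le\widehat\sigma\|Xb_0\|_2/\sqrt{mn}\le K\widehat\sigma$. Hence $\widehat\sigma\ge\tau q\sqrt k/(KT)$.

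**Step 3: The optimality conditions fail.** Lemma C.1 gives
$$\max_{t\in\mathcal C}\|r_t\|_\infty\ge\frac{\tau q}{KT}\sqrt{\frac L\ell}-16\tau\ge\Bigl(\frac CK-16\Bigr)\tau>\tau.$$
A minimizer constant on $\mathcal C$ would have common value $h$, and (2.2) would force $\|r_t\|_\infty\le\tau$. No such minimizer exists, which proves (ii). ∎

### C.3 Proof of Lemma C.1

Condition on the outside data and write $Y=[X,e]$. The law of $Y$ is invariant under left multiplication by orthogonal matrices. The quantities $h$, $\widehat\sigma$ and $\bar r$ depend on $Y$ only through $Y^\top Y$. Since $\sigma>0$ and $mn>p$, the vector $\xi=\widehat e/\|\widehat e\|_2$ is defined almost surely. It rotates with $Y$, so it is uniform on the sphere.

**Replace the residual direction by an independent one.** Draw an independent uniform unit vector $\zeta$. The reflection
$$H=I-\frac{(\xi-\zeta)(\xi-\zeta)^\top}{1-\xi^\top\zeta}$$
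maps $\xi$ to $\zeta$. For a fixed orthogonal $Q$, replacing $(Y,\zeta)$ by $(QY,Q\zeta)$ replaces $HY$ by $QHY$. Thus the law of $HY$ is also orthogonally invariant. The matrices $HY$ and $Y$ have the same Gram matrix, so multiplying each by an independent Haar matrix shows that they have the same law. It therefore suffices to prove the lemma for $HY$, whose residual is $\|\widehat e\|_2\zeta$.

**Compute the scores.** Let $\Pi_t$ project onto the rows of task $t$, and put
$$g_t=\frac{X^\top\Pi_t\zeta}{\|\Pi_t\zeta\|_2},\qquad c_t=\frac{(\xi-\zeta)^\top\Pi_t\zeta}{1-\xi^\top\zeta}.$$
The score of task $t$ for the data $HY$ is
$$\frac{\|\widehat e\|_2}nX^\top H\Pi_t\zeta=\frac{\widehat\sigma}{\sqrt n}\Bigl\{\sqrt m\|\Pi_t\zeta\|_2\,g_t+\sqrt m\,c_tX^\top\zeta\Bigr\}-mc_t\bar r.\tag{C.2}$$
Outside an event of probability $KTe^{-n/K}$, all the numbers $\sqrt m\|\Pi_t\zeta\|_2$ and $\sqrt m\|\Pi_t\xi\|_2$ lie in $[1/2,2]$, and $\xi^\top\zeta\le1/2$. Then $|c_t|\le16/m$.

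Given $\zeta$, the $g_t$ are independent $N(0,\Sigma)$, and $X^\top\zeta\sim N(0,\Sigma)$. With probability at least $1-(pT)^{-4}$,
$$\sqrt L/K\le\max_t\|g_t\|_\infty\le K\sqrt L,\qquad\|X^\top\zeta\|_\infty\le K\sqrt L.$$
For the lower bound, Anderson's inequality gives $\Pr(\max_t\|g_t\|_\infty\le x)\le\Pr\{|N(0,c_0)|\le x\}^{pm}$. The second term in the braces of (C.2) has maximum norm at most $K\sqrt{L/m}$. Since (4.1) makes $m$ as large as needed, the first term dominates, and the lemma follows. ∎
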